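# Sharp Limits on the Convergence of a Quasi-Newton Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gertz's quasi-Newton method combines an infinity-norm trust region, a Wolfe line search and the BFGS update. Its convergence theory assumes that the BFGS matrices are bounded. We give three examples that show how much is lost without this assumption. With exact subproblem solutions and unit step lengths, the ratio of the gradient norm to the Euclidean length of the step can stay above any fixed proper fraction of $L/\sqrt{1-\omega}$. Here $L$ is the Lipschitz constant of the gradient and $\omega$ is the Wolfe curvature parameter. This threshold is optimal. With exact solutions and radii that tend to zero, the iterates can accumulate on a whole segment, only one point of which is stationary. If the relative error in the model decrease merely tends to zero, the iterates can converge to a nonstationary point. The examples exist for all values of the line-search parameters. They have three variables and a specially chosen diagonal initial matrix. Each objective is infinitely differentiable, has compact level sets, and is arbitrarily close to a quadratic on a ball containing the iterates.

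**Key words.** Unconstrained Optimization, BFGS Update, Trust-Region Methods, Wolfe Conditions, Counterexamples.

## 1. Introduction

The BFGS update preserves positive definiteness only if the objective shows positive curvature along the step. A Wolfe line search guarantees this, but a classical trust-region step does not. Gertz [4] therefore performs a Wolfe line search along the trust-region step and uses the accepted step to set the next radius. His method never has to skip or damp an update.

Gertz proves that a subsequence of the gradients tends to zero, and that the whole sequence does so when the iterates are bounded. He allows the subproblems to be solved quite roughly. Both theorems, however, assume bounded Hessian approximations, and the BFGS update does not enforce such a bound. It is natural to ask how much of the theory applies to the matrices that the method really generates.

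A short trace argument shows that something survives if the subproblems are solved exactly. The lower limit of the gradient norms is then at most $L/\sqrt{1-\omega}$ times the asymptotic size of the steps. In particular, vanishing steps force a subsequence of the gradients to vanish. In this paper we show that this statement cannot be improved in any of three respects.

First, the constant is exact (Theorem 1). For $\omega=0.9$, the value used in [4], no run made of full unconstrained quasi-Newton steps can approach it. Second, the subsequence cannot be replaced by the whole sequence, even if the radii tend to zero (Theorem 2). Third, exact subproblem solutions cannot be replaced by steps whose share of the optimal model decrease tends to one. With such steps the iterates may converge to a nonstationary point (Theorem 3).

Sections 2–4 describe the method, earlier work and the upper bounds. Sections 5–7 contain a single construction, from which the three theorems follow in Section 8.

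## 2. The Wolfe Trust-Region Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $[x]_j$ for a component of $x$, and $e_j$ for a coordinate vector. With $g_k=\nabla f(x_k)$, the subproblem is

$$\text{minimize } \mathcal Q_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to } \|s\|_\infty\le\delta_k. \tag{1}$$

Given a trial step $s_k$, the step length $\alpha_k$ must satisfy the strong Wolfe conditions

$$f(x_k+\alpha_ks_k)-f(x_k)\le\eta_1\alpha_kg_k^Ts_k, \tag{2}$$

$$|\nabla f(x_k+\alpha_ks_k)^Ts_k|\le-\omega g_k^Ts_k. \tag{3}$$

With $p_k=\alpha_ks_k$ and $y_k=g_{k+1}-g_k$, the BFGS update is

$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k}. \tag{4}$$

**Algorithm 2.1.** *Wolfe Trust-Region Algorithm with BFGS Updates*

> Fix $0<\eta_1<\omega<1$, $\eta_1<\eta_2<1$, $0<\alpha_{\min}<1$ and $\gamma_3>1$. Start from $x_0$, a positive definite $B_0$, and $\delta_0=1$. For $k=0,1,\dots$:
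>
> 1. Compute an exact or approximate solution $s_k$ of (1), and set $\rho_k=(f(x_k+s_k)-f(x_k))/g_k^Ts_k$.
> 2. Find $\alpha_k>0$ satisfying (2) and (3). Set $x_{k+1}=x_k+p_k$ and apply (4).
> 3. If $\rho_k\ge\eta_2$ and $\alpha_k\ge\alpha_{\min}$, set $\delta_{k+1}=\max(\delta_k,\|p_k\|_\infty,\gamma_3\|s_k\|_\infty)$. Otherwise set $\delta_{k+1}=\|p_k\|_\infty$.

This is Algorithm 5.2 of [4], with the norm and radius rule used in its experiments. Always setting $\delta_{k+1}=\|p_k\|_\infty$ gives Algorithm 5.1 of [4]. Our results hold for both versions. We consider only infinite runs.

The theorems in [4] concern twice continuously differentiable functions that are bounded below. Besides boundedness of $\{B_k\}$, they require Powell's decrease condition

$$-\mathcal Q_k(s_k)\ge c_0\|g_k\|\min(\delta_k,\|g_k\|/\|B_k\|) \tag{5}$$

for some $c_0>0$, and the line-search condition

$$\phi_k(\alpha_k)\le\phi_k(1),\qquad \phi_k(\alpha)=f(x_k+\alpha s_k)-f(x_k)-\eta_1\alpha g_k^Ts_k. \tag{6}$$

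Steps that achieve a fixed fraction of the optimal decrease in (1) satisfy (5); see [4, Lemma 1].

## 3. Earlier Examples of Nonconvergence

The line-search BFGS method is known to fail on nonconvex functions. Building on Powell [11], Dai [1] gave a cycle in two variables with Wolfe steps. Mascarenhas [7] gave one in three variables with exact line searches. Dai [2] later found a polynomial example in four variables with unit steps, and Mascarenhas [8] obtained bounded level sets in nine variables. Diao [3] recently treated all Wolfe parameters in two variables, with unbounded iterates.

A cycle with unit steps may also be a run of a trust-region method whose constraint never binds, so the mere possibility of cycling is no surprise. Our concern is what the trust region is able to prevent. The constraint binds at every iteration of our examples, and in two of them the radius tends to zero.

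For classical trust-region methods, Powell [12] and Toint [14] allow the matrices to grow at a limited rate, and Leconte and Orban [5] give sharp complexity bounds under sublinear growth. The examples in that literature prescribe the matrices. Here every matrix after the first must come from (4).

We borrow from [1, 7, 8, 11] the plan of building a nearly periodic sequence of data that collapses onto a level set, and interpolating afterwards. Local corrections to a quadratic are also used by Liu et al. [6] in their counterexample for the DFP method. To our knowledge, the singular cycle of Section 5, its lifting in Section 6, and the three theorems are new.

## 4. Upper Bounds without Bounded Matrices

In this section $f:\mathbb R^n\to\mathbb R$ is bounded below, $\nabla f$ has Lipschitz constant $L$, and $a_k=-g_k^Ts_k$. Condition (3) gives

$$(1-\omega)a_k\le y_k^Ts_k\le L\alpha_k\|s_k\|^2. \tag{7}$$

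The first lemma is a simple adaptation of Powell's trace argument [10]. We include it only as the standard against which the examples are measured.

**Lemma 1.** *If every subproblem is solved exactly, then*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{L}{\sqrt{1-\omega}}\,\limsup_{k\to\infty}\sqrt{\alpha_k}\,\|s_k\|. \tag{8}$$

*In particular, $p_k\to0$ implies $\liminf\|g_k\|=0$.*

*Proof.* Suppose that (8) fails. Then for some $\zeta>0$ and all large $k$, the gradients are bounded away from zero and

$$L^2\alpha_k\|s_k\|^2\le(1-2\zeta)(1-\omega)\|g_k\|^2.$$

By (7), $a_k\le\|g_k\|^2/L$. By (2) and (7), $f$ decreases by at least $\eta_1(1-\omega)a_k^2/(L\|s_k\|^2)$, so $a_k/\|s_k\|\to0$.

The optimality condition for (1) says that $s_k$ minimizes $(g_k+B_ks_k)^Ts$ over the trust region. Hence

$$a_k=s_k^TB_ks_k+\delta_k\|g_k+B_ks_k\|_1 .$$

Thus $s_k^TB_ks_k\le a_k$ and $g_k+B_ks_k\to0$. For large $k$, (4) and (7) now give

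$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k\le\frac{L^2\alpha_k\|s_k\|^2}{(1-\omega)a_k}-\frac{(1-\zeta)\|g_k\|^2}{a_k}\le-\zeta L,$$

which contradicts positive definiteness.

If $p_k\to0$, the radii are bounded, because $\delta_{k+1}\le\max(\delta_k,\gamma_3\|p_k\|_\infty/\alpha_{\min})$. Then $\alpha_k\|s_k\|^2=\|p_k\|\|s_k\|\to0$. □

The constant in (8) is unbounded as $\omega\to1$. The next lemma shows that full quasi-Newton steps cannot account for this growth. It uses a matrix identity of the kind employed for exact line searches by Powell [9]; see also Pu and Yu [13].

**Lemma 2.** *If $\alpha_k=1$ and $s_k=-B_k^{-1}g_k$ for all $k$, then $\liminf\|g_k\|/\|s_k\|\le(1+\sqrt2)L$.*

*Proof.* Put $H_k=B_k^{-1}$, $v_k=s_k/a_k$ and $t_k=y_k^Ts_k/a_k\in(0,2)$. The matrix $K_k=H_k-a_kv_kv_k^T$ is positive semidefinite. The inverse form of (4) is

$$H_{k+1}=WH_kW^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad W=I-\frac{s_ky_k^T}{y_k^Ts_k}.$$

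For $Z=I+v_kg_{k+1}^T$ we have $Zs_k=(y_k^Ts_k)v_k$ and $ZW=I+v_kg_k^T$. Evaluating $ZH_{k+1}Z^T$ directly, and again by the update, yields

$$K_{k+1}+a_{k+1}(v_{k+1}-v_k)(v_{k+1}-v_k)^T=K_k+t_ka_kv_kv_k^T.$$

Let $U=\sum_{k\le m}a_k\|v_k\|^2$ and $V=\sum_{k<m}t_ka_k\|v_k\|^2\le2U$. By (7), $U\to\infty$ as $m\to\infty$. Summing traces and using Minkowski's inequality gives

$$\sum_{k<m}a_{k+1}\|v_k\|^2\le\Big(\sqrt U+\sqrt{V+\operatorname{tr}K_0}\Big)^2.$$

By the Cauchy–Schwarz inequality, $a_{k+1}\ge(g_{k+1}^Ts_k)^2/s_k^TB_{k+1}s_k=(1-t_k)^2a_k/t_k$. Since $1/t=(1-t)^2/t+2-t$, it follows that

$$\sum_{k<m}\frac{\|s_k\|^2}{y_k^Ts_k}\le\Big(\sqrt U+\sqrt{V+\operatorname{tr}K_0}\Big)^2+2U-V\le(3+2\sqrt2+o(1))U.$$

Finally, sum the traces in (4) and use $\|g_m\|^2/a_m\le\operatorname{tr}B_m$. We obtain

$$\sum_{k\le m}\frac{\|g_k\|^2}{a_k}\le\big((1+\sqrt2)^2L^2+o(1)\big)\sum_{k\le m}\frac{\|s_k\|^2}{a_k}.$$

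The last sum is $U$ and diverges, so the result follows. □

## 5. A Singular Cycle in Two Variables

Our objectives will be close to $[x]_1[x]_3$. The first variable moves back and forth while the other two hardly move. The third component of the gradient equals $[x]_1$, but the method makes little use of it because $[B_k]_{33}$ is very large.

By (4), this entry gains $[y_k]_3^2/y_k^Tp_k$ and loses $[B_ks_k]_3^2/s_k^TB_ks_k$ at each iteration. We use the second variable to make both denominators much smaller at one step of each cycle than at the others. That step then decides whether the entry grows.

We begin with the first two variables and with matrices of rank one. For such a matrix, (4) reduces to $B_{k+1}=y_ky_k^T/y_k^Tp_k$.

**Lemma 3.** *Let $p,g,g_+\in\mathbb R^2$ and $y=g_+-g$. Suppose that $[p]_1=\pm1$, $g^Tp=-a$ and $y^Tp=r>0$, and that $h=[g_+]_2$ and $[y]_2$ are nonzero. Put $\chi=h/[y]_2$ and $B=yy^T/r$. For $\tau=\pm1$, let $s$ satisfy $[s]_1=\tau[p]_1$ and $[g_++Bs]_2=0$. Then*

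$$s=\tau p-De_2,\qquad s^TBs=q,\qquad -g_+^Ts=q+w,\qquad g_++Bs=-w[s]_1e_1,$$

*where $D=\chi(\chi+\tau)r/h$, $q=\chi^2r$ and $w=\tau(a+(\chi-1)r)$.*

*Proof.* The equation $[g_++Bs]_2=0$ means that $y^Ts=-\chi r$, which gives $D$ and $q$. Next, $-g_+^Ts=\tau(a-r)+Dh=q+w$. The last formula follows from $(g_++Bs)^Ts=-w$. □

If $w>0$, the last formula shows that $s$ minimizes the model on the slab $|[s]_1|\le1$.

Fix $\gamma\ge0$ with $\gamma^2(1-\omega)<1$. Choose $\kappa\in(1-\omega,1)$ and $w_0\in(0,1]$ such that

$$\gamma^2\kappa(1+w_0)<1. \tag{9}$$

A cycle consists of $R\ge3$ steps forward and $R$ steps back. Put $P=2R$ and $l_j=\min(j,P-j)$ for $0\le j\le P$. Let $d_j=l_{j+1}-l_j$ for $j<P$, let $d_P=1$, and let $\tau_j=d_jd_{j+1}$. Thus $\tau_j=-1$ only for $j=R-1$ and $j=P-1$.

Given positive numbers $h_0=1,h_1,\dots,h_P$ and $r_0,\dots,r_{P-1}$, put $q_0=1$ and, following Lemma 3, define

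$$\begin{gathered}a_j=q_j+w_j,\qquad \chi_j=\frac{h_{j+1}}{h_{j+1}-h_j},\qquad D_j=\frac{\chi_j(\chi_j+\tau_j)r_j}{h_{j+1}},\\ q_{j+1}=\chi_j^2r_j,\qquad w_{j+1}=\tau_j\big(a_j+(\chi_j-1)r_j\big).\end{gathered} \tag{10}$$

**Lemma 4.** *There is an integer $R_0\ge3$ such that, for every $R\ge R_0$, the numbers $h_j$ and $r_j$ can be chosen with the following properties, where $0\le j<P$.*

(a) *$(w_P,h_P,q_P)=(w_0,1,1)$, $\chi_1>1$, $w_j>0$ and $|1-r_j/a_j|<\omega$.*

(b) *$\prod_j r_j/q_j<1/4$.*

(c) *$G=\sum_j\big(1/r_j-(\gamma+l_j)^2/q_j\big)$ is positive.*

(d) *$D_j>1$, $\;D_1<D_2<\dots<D_{P-2}$, and $D_0>4R\sum_{j\ge1}D_j$.*

*Moreover, $D_0$ can be made arbitrarily large.*

*Proof.* Choose $Y\ge3/\kappa$ with $\kappa(1+3/Y)<1$, and then $R_0\ge3$ with

$$8\big(\kappa(1+3/Y)\big)^{2R_0-4}<1/4.$$

Fix $R\ge R_0$. Let $X$ be large and $t=u/X$, where $u$ ranges over a compact interval of positive numbers. Set

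$$h_1=\frac X{X-1},\qquad h_{P-1}=\frac1t,\qquad h_P=1,\qquad h_j=\Big(1-\frac{\tau_j}Y\Big)h_{j+1}\quad(2\le j\le P-2).$$

Then $\chi_0=X$, $\chi_j=\tau_jY$ for $2\le j\le P-2$, and $\chi_{P-1}=-t/(1-t)$. As $X\to\infty$, the numbers $h_2,\dots,h_{P-1}$ have exact order $X$, so $\chi_1$ tends to one from above. Set

$$r_j=\kappa a_j\quad(j\le P-2),\qquad r_{P-1}=(1-t)(a_{P-1}+w_0).$$

If $\tau_j=1$, then $\chi_j>1$ and so $w_{j+1}>0$. At the two turns, $w_R=((Y+1)\kappa-1)a_{R-1}>0$ and $w_P=w_0$.

By (10), for $1\le j\le P-1$ each of $a_j/X^2$, $q_j/X^2$ and $r_j/X^2$ tends to a positive limit that is independent of $u$. If $A$ is the limit of $a_{P-1}/X^2$, then

$$q_P=\frac{t^2(a_{P-1}+w_0)}{1-t}\to Au^2 .$$

The limits are uniform in $u$. For large $X$, the intermediate value theorem provides $u\in[\frac12A^{-1/2},2A^{-1/2}]$ with $q_P=1$. Since $0<1-\kappa<\omega$ and $r_{P-1}/a_{P-1}\to1$, this proves (a).

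The first three factors in (b) tend to $\kappa(1+w_0)$, $\kappa$ and $1+\kappa$, whose product is at most four. For $3\le j\le P-1$ we have

$$w_j/q_j\le(1/\kappa+Y+1)/Y^2\le3/Y.$$

The next $P-4$ factors are therefore at most $\kappa(1+3/Y)$, and the last has upper limit at most two. This proves (b).

The sum in (c) tends to $1/(\kappa(1+w_0))-\gamma^2$, which is positive by (9).

Finally, $\chi_j$ has the sign of $\tau_j$, so $D_j=|\chi_j|(|\chi_j|+1)r_j/h_{j+1}$. Thus $D_0$ has exact order $X^2$, and every other $D_j$ has exact order $X$. For $1\le j\le P-3$ we have $|\chi_j|>1$, $r_{j+1}\ge\kappa\chi_j^2r_j$ and $h_{j+2}\le2h_{j+1}$. Hence $D_{j+1}/D_j\ge\kappa Y^2/4>1$, which completes the proof of (d). □

We call the data supplied by Lemma 4 a *template*.

## 6. Lifting the Cycle to Three Variables

We now perturb a template so that its matrices are positive definite and of order three. Property (b) will keep them nearly singular in one direction. Property (c) will keep the third variable weakly coupled to the others.

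Fix a template, a mesh size $\Delta\in(0,1]$ and a number $c\in\{0,1\}$, and put $\beta=c+\gamma\Delta$. The choice $c=0$ will give exact subproblem solutions.

A *sweep* consists of $P$ iterations in scaled variables, which we mark with a tilde. Its first step length is $\tilde\alpha_0=\alpha\in\{1,\frac12\}$, and $\tilde\alpha_j=1$ for $j\ge1$. Its input is a vector $z$ near $\bar z=(w_0,1,1)$ and two small numbers $b$ and $\theta$. Set

$$\tilde B_0=\operatorname{diag}(\alpha b,\ \alpha[z]_3,\ 1),\qquad \tilde g_0=(-[z]_1,\ [z]_2,\ \theta\beta)^T. \tag{11}$$

For $j=0,\dots,P-1$, proceed as follows.

1. Define $\tilde s_j$ by requiring that $[\tilde s_j]_1=d_j/\tilde\alpha_j$ and that the last two components of $\tilde g_j-c\theta e_3+\tilde B_j\tilde s_j$ vanish. Put $\tilde p_j=\tilde\alpha_j\tilde s_j$ and $\tilde a_j=-\tilde g_j^T\tilde p_j$.
2. Put $\tilde r_j=r_j$ if $j\ne1$, and $\tilde r_1=r_1-(\tilde a_1-a_1)/(\chi_1^2+\chi_1-1)$.
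3. Let the last two components of $\tilde g_{j+1}$ be $h_{j+1}$ and $\theta(\beta+\Delta l_{j+1})$. Determine its first component from $(\tilde g_{j+1}-\tilde g_j)^T\tilde p_j=\tilde r_j$.
4. Obtain $\tilde B_{j+1}$ from the BFGS formula.

At the end, let $\Lambda$ be the unit lower triangular matrix that diagonalizes $\tilde B_P$ by congruence, and write

$$\Lambda^T\tilde B_P\Lambda=\operatorname{diag}(\hat b,\hat m,\hat N),\qquad \Lambda^T\tilde g_P=(-\hat w,\hat h,\theta\beta)^T. \tag{12}$$

We also record the slopes $\sigma_j=[\tilde p_j]_2/d_j$ for $j<P$ and $\sigma_P=\Lambda_{21}-\hat h/\hat m$, and we put $\tilde D_j=d_{j+1}(\sigma_j-\sigma_{j+1})$.

**Lemma 5.** *Let $0<\varepsilon\le\frac12$. There are $\varrho\in(0,1)$ and $C$ such that the following statements hold for both values of $\alpha$ whenever $\|z-\bar z\|\le\varrho$ and $0<b,\theta\le\varrho$. The sweep is well defined and its matrices are positive definite. The numbers $P$ and $\sum_j\tilde D_j$, and the entries of $\tilde s_j$, $\tilde g_j$, $\Lambda$ and $\Lambda^{-1}$, are at most $C$ in absolute value. Furthermore:*

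(a) *$\tilde a_j>0$ and $|1-\tilde r_j/\tilde a_j|<\omega$.*

(b) *On the slab $|[s]_1|\le1/\tilde\alpha_j$, the step $\tilde s_j$ achieves at least the fraction $1-\varepsilon\Delta$ of the optimal decrease in $\tilde g_j^Ts+\frac12s^T\tilde B_js$. If $c=0$, it is the minimizer.*

(c) *$\hat b\le b/4$ and $\hat N\ge1+\theta^2\Delta^2G/2$.*

(d) *The $\tilde D_j$ satisfy the inequalities of Lemma 4(d), and $|\tilde D_0-D_0|\le D_0/10$.*

(e) *$(\hat w,\hat h,\hat m)\to\bar z$ as $(b,\theta)\to0$, uniformly in $z$.*

*Proof.* First let $b=\theta=0$. The third components of all steps and gradients vanish, the leading $2\times2$ block of each $\tilde B_j$ has rank one, and $\tilde p_0=(1,-[z]_2/[z]_3,0)^T$. Lemma 3 therefore applies at each step. If $z=\bar z$, the sweep reproduces (10). That is,

$$\tilde a_j=a_j,\quad \tilde r_j=r_j,\quad \tilde D_j=D_j,\quad \tilde s_j^T\tilde B_j\tilde s_j=q_j/\tilde\alpha_j,\quad \tilde g_j+\tilde B_j\tilde s_j=-w_jd_je_1. \tag{13}$$

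Also $\hat h=h_P=1$ and $\hat m=h_P^2/q_P=1$. The vector $\Lambda e_1$ is a null vector of $\tilde B_P$, so the last formula of Lemma 3 gives $\hat w=w_P=w_0$.

Every quantity in the sweep is a rational function of $(z,b,\theta)$. The variable denominators are the determinants of the trailing $2\times2$ blocks of the $\tilde B_j$, the numbers $\tilde p_j^T\tilde B_j\tilde p_j$ and $\tilde r_j$, and $\hat m$ and $\hat N$. None of them vanishes at $(\bar z,0,0)$, so all quantities are continuous near that point. This proves the bounds, (a) and (d). For $b>0$, positive definiteness follows from $\tilde r_j>0$.

Let $s_j^*$ solve the equations of step 1 with the term $c\theta e_3$ omitted. By (13) and continuity, $\tilde g_j+\tilde B_js_j^*$ is a negative multiple of $d_je_1$. Hence $s_j^*$ is the minimizer on the slab. It equals $\tilde s_j$ if $c\theta=0$, and its model value at $(\bar z,0,0)$ is negative. Continuity gives (b).

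The determinant formula for the BFGS update gives

$$\hat b\,\hat m\,\hat N=\alpha^2b\,[z]_3\prod_j\frac{\tilde r_j}{\tilde p_j^T\tilde B_j\tilde p_j}.$$

Thus $\hat b/b\to\alpha\prod_j r_j/q_j<1/4$ as $(z,b,\theta)\to(\bar z,0,0)$. Next, $\hat N=[\tilde B_P]_{33}$ and $[\tilde B_j\tilde s_j]_3=-\theta\Delta(\gamma+l_j)$, so

$$\hat N=1+\theta^2\Delta^2\sum_j\Big(\frac1{\tilde r_j}-\frac{(\gamma+l_j)^2}{\tilde s_j^T\tilde B_j\tilde s_j}\Big).$$

By (13), the sum is at least $G$ at $(\bar z,0,0)$. This proves (c).

For (e), let $b=\theta=0$ and let $z$ be any point near $\bar z$. Lemma 3 and step 2 give

$$\tilde a_2=\tilde a_1+(\chi_1^2+\chi_1-1)\tilde r_1=a_2.$$

From then on the sweep follows (10), and so $(\hat w,\hat h,\hat m)=\bar z$ for every such $z$. Uniform continuity gives (e). □

We join sweeps numbered $i=i_0,i_0+1,\dots$. Sweep $i$ has mesh $\Delta_i$ and first step length $\alpha=\Delta_i/\Delta_{i-1}$, where $\Delta_{i_0-1}=\Delta_{i_0}=1$. Put

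$$E_i=\exp(-\sqrt i),\qquad \mu_i=E_{i+1}/E_i,\qquad \nu_i=i^2/(i+1)^2 .$$

Both ratios tend to one. The output (12) of sweep $i$ determines the next input by

$$z_{i+1}=\frac{(\hat w,\ \nu_i\hat h,\ \nu_i^2\hat m)}{\mu_i},\qquad b_{i+1}=\frac{\hat b}{\mu_i},\qquad \theta_{i+1}^{-2}=\frac{\Delta_{i+1}}{\Delta_i}\,\mu_i\hat N\theta_i^{-2}. \tag{14}$$

**Lemma 6.** *For a fixed template and mesh, there are $\varrho'\in(0,\varrho]$ and $i_*$ with the following property. Suppose that a sweep $i\ge i_*$ starts with $\|z_i-\bar z\|\le\varrho$ and $0<b_i,\theta_i\le\varrho'$, and that it and all later sweeps use this template and mesh. Then all later inputs satisfy the same bounds, and they converge to $(\bar z,0,0)$.*

*Proof.* By Lemma 5(e), we can choose $\varrho'$ and $i_*$ so that $\|z_{i+1}-\bar z\|\le\varrho$. By Lemma 5(c), for large $i$,

$$b_{i+1}\le b_i/2,\qquad \theta_{i+1}^{-2}\ge\mu_i(\theta_i^{-2}+\Delta^2G/2).$$

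After increasing $i_*$, the second inequality preserves $\theta_i\le\varrho'$. It also gives $\liminf\theta_i^{-2}\ge\mu\Delta^2G/(2-2\mu)$ for every $\mu\in(0,1)$. Hence $b_i\to0$ and $\theta_i\to0$, and Lemma 5(e) gives $z_i\to\bar z$. □

A *stage* is a succession of sweeps with the same template and mesh. We define three runs, with stages numbered $n=0,1,\dots$.

| Run | $\gamma$ | $c$ | $\beta$ | Stages | Mesh | $R$ |
|---|---|---|---|---|---|---|
| I | given | 0 | $\gamma$ | one | 1 | $R_0$ |
| II | 0 | 0 | 0 | infinitely many | $2^{-n}$ | $2^nR_0$ |
| III | 0 | 1 | 1 | infinitely many | $2^{-n}$ | $R_0$ |

Within a run, all templates have the same $w_0$, and we choose them so that $D_0$ does not decrease. The run starts with a large $i_0$, with $z=\bar z$, and with $b=\theta=\varrho'$.

In Runs II and III, we prolong each stage until Lemma 6 applies to the next one. This is possible because the inputs converge to $(\bar z,0,0)$ while a stage lasts, and halving the mesh only multiplies $\theta$ by $\sqrt2$. By starting every stage sufficiently late, we also arrange that in each sweep

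$$C\le\sqrt i,\qquad \Delta_i\ge1/i, \tag{15}$$

where $C$ is the constant of Lemma 5 for the current stage. Note that $R\Delta_i\le R_0$ in all three runs.

It remains to undo the scaling. With $\Lambda_i$ denoting the matrix $\Lambda$ of sweep $i$, define

$$S_i=\operatorname{diag}(1,\ i^{-2},\ \theta_iE_i),\qquad T_{i_0}=I,\qquad T_{i+1}=T_iS_i\Lambda_iS_i^{-1},\qquad A_i=\Delta_iT_iS_i .$$

Each $T_i$ is unit lower triangular. Let sweep $i$ begin at iteration $k_i$, with $k_{i_0}=0$. For $k=k_i+j$, set

$$s_k=A_i\tilde s_j,\quad \alpha_k=\tilde\alpha_j,\quad g_k=\Delta_iE_iA_i^{-T}\tilde g_j,\quad B_k=\Delta_iE_iA_i^{-T}\tilde B_jA_i^{-1}. \tag{16}$$

We have

$$A_{i+1}=\frac{\Delta_{i+1}}{\Delta_i}A_i\Lambda_i\operatorname{diag}(1,\ \nu_i,\ \mu_i\theta_{i+1}/\theta_i).$$

Together with (11), (12) and (14), this shows that the gradient and matrix that end one sweep are those that begin the next. The BFGS formula is invariant under the scaling (16), so (4) holds for all $k$. The matrix $B_0$ is diagonal.

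Finally, let $[x_0]_1=\beta$, $[x_0]_2=0$ and $x_{k+1}=x_k+\alpha_ks_k$. We choose $[x_0]_3$ below. For $k=k_i+j$ we then have

$$[g_k]_3=[x_k]_1=\beta+l_j\Delta_i. \tag{17}$$

## 7. Constructing the Objective Function

The *nodes* of sweep $i$ are the iterates $x_k$ with $k_i\le k<k_{i+1}$, together with the trial point $x_{k_i}+s_{k_i}$ if $\alpha_{k_i}=\frac12$. We show that the data at the nodes differ from those of a quadratic by much less than any power of the distance between nodes.

Call a quantity belonging to sweep $i$ *negligible* if it is bounded by $Ki^KE_i$ for some constant $K$. This constant, and those implied by $O(\cdot)$ below, are independent of $i$, $i_0$ and the stage. By (15), the sum of a negligible quantity over all iterations from sweep $i$ onward is again negligible.

**Lemma 7.** *For large $i_0$, we have $s_k/|[s_k]_1|=\pm e_1+O(i_0^{-1/2})$. There are a vector $\ell=e_3+O(i_0^{-1/2})$ with $[\ell]_3=1$ and a choice of $[x_0]_3$ for which $g_k-[x_k]_1\ell$, $\ell^Ts_k$ and $\ell^Tx_k$ are negligible.*

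*Proof.* By (15), the $(2,1)$ entry of $S_i\Lambda_i^{\pm1}S_i^{-1}$ is at most $i^{-3/2}$ in absolute value, and the $(3,1)$ and $(3,2)$ entries are negligible. Hence $T_i^{\pm1}=I+O(i_0^{-1/2})$, and the first assertion follows from (16).

It also follows that the vectors $\ell_i=T_i^{-T}e_3$ have negligible differences. They converge to a vector $\ell$, and $\ell-\ell_i$ is negligible. By (16) and (17),

$$g_k=T_i^{-T}\big(E_i[\tilde g_j]_1,\ i^2E_i[\tilde g_j]_2,\ [x_k]_1\big)^T,\qquad \ell_i^Ts_k=\Delta_i\theta_iE_i[\tilde s_j]_3 .$$

Thus $g_k-[x_k]_1\ell$ and $\ell^Ts_k$ are negligible. In particular, $\ell^Tx_k$ converges, and its distance from the limit is negligible. We choose $[x_0]_3$ to make the limit zero. □

**Lemma 8.** *For large $i_0$, every node of sweep $i$ is at distance at least $i^{-4}$ from all other nodes. All nodes lie within $O(i_0^{-1/2})$ of the segment joining $\beta e_1$ to $(\beta+R_0)e_1$, and all accumulation points lie on one line that is not orthogonal to $e_1$.*

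*Proof.* Call $u=[x]_1-\beta$ the abscissa of $x$, and $[x]_2$ its height. In these two coordinates, let $\lambda_k$ be the affine function whose graph passes through $x_k$ and $x_{k+1}$. For $k=k_i+j$ with $0\le j\le P$, its slope is $[T_i]_{21}+i^{-2}\sigma_j$. Therefore, for $j<P$,

$$\lambda_{k+1}(u)-\lambda_k(u)=-i^{-2}d_{j+1}\tilde D_j\,(u-l_{j+1}\Delta_i). \tag{18}$$

On $[0,R_0]$ the absolute values of these changes sum to at most $R_0i^{-3/2}$ in sweep $i$. Hence $\lambda_k=O(i_0^{-1/2})$ there, and $\lambda_k$ converges to an affine function. Together with Lemma 7, this proves the last two assertions.

We need two further consequences of (18). First, let $u=0$ or $u\ge2\Delta_i$. Then $|u-l\Delta_i|\le R|u-\Delta_i|$ for $0\le l\le R$. The change (18) with $j=0$ has absolute value

$$J_i(u)=i^{-2}\tilde D_0|u-\Delta_i|\ge i^{-3}.$$

By Lemma 5(d), the absolute values of the other changes in the sweep sum to at most $J_i(u)/4$. The same reasoning applies in all later sweeps, because the mesh never increases. So, for every $k>k_i$,

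$$\lambda_k(0)\ge\lambda_{k_i}(0)+\tfrac34J_i(0),\qquad \lambda_k(u)\le\lambda_{k_i}(u)-\tfrac34J_i(u)\quad(u\ge2\Delta_i). \tag{19}$$

Second, for $1\le j\le R-1$, the monotonicity in Lemma 5(d) gives

$$\sigma_{P-1-j}-\sigma_j=\sum_{m=R-1}^{P-2-j}\tilde D_m-\sum_{m=j}^{R-2}\tilde D_m>1.$$

Summing over $l\le j\le R-1$, we obtain

$$[x_{k_i+P-l}]_2\le[x_{k_i+l}]_2-i^{-3}\qquad(1\le l\le R-1). \tag{20}$$

Now fix a node $\xi$ of sweep $i$, with abscissa $u$. We claim that each later node either differs from $\xi$ by at least $\Delta_i$ in abscissa, or lies on a graph $\lambda_k$ with $|\lambda_k(u)-[\xi]_2|\ge i^{-3}/8$. There are three cases.

*The node is $x_{k_i}$ or a trial point.* Then it lies on $\lambda_{k_i}$, with $u=0$ or $u=2\Delta_i$, and (19) proves the claim.

*The node is an iterate with $u\ge2\Delta_i$.* Within sweep $i$, only the return visit can have the same abscissa, and (20) applies to it. The first iterate of sweep $i+1$ has abscissa $0$, and its trial point, if there is one, has abscissa $\Delta_i$. Every remaining later node lies on some $\lambda_k$ with $k>k_{i+1}$. Since $D_0$ never decreases, Lemma 5(d) gives $J_{i+1}(u)\ge J_i(u)/2$. By (19),

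$$\lambda_k(u)-[\xi]_2\le\tfrac14J_i(u)-\tfrac34J_{i+1}(u)\le-\tfrac18J_i(u).$$

*The node is an iterate with $u=\Delta_i$.* While the stage lasts, successive visits to this abscissa have decreasing heights, and the first decrease is at least $i^{-3}$. This follows from (20) within a sweep, and from (18) with $j=P-1$ between sweeps. If a new stage starts at sweep $i'$, its trial point is one more visit in this decreasing sequence. After that, (19) applies to sweep $i'$, because $u=2\Delta_{i'}$.

This proves the claim. By Lemma 7, all slopes are at most one in absolute value, so later nodes are at distance at least $i^{-3}/12\ge i^{-4}$ from $\xi$. The same bound for earlier nodes follows by exchanging roles. □

Let $\Omega$ be a closed ball whose interior contains the segment of Lemma 8. It can be chosen to depend only on $\omega$ and $\gamma$.

**Lemma 9.** *Let $M\ge2$ be an integer. If $i_0$ is sufficiently large, each of Runs I–III is a run of Algorithm 2.1 on a function $f$, and the following statements hold.*

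(i) *The function $f$ belongs to $C^\infty(\mathbb R^3)$, its level sets are compact, and its gradient has Lipschitz constant at most $1+\varepsilon$.*

(ii) *The iterates lie in $\Omega$, and $f(x)-[x]_1[x]_3$ has $C^M(\Omega)$ norm at most $\varepsilon$.*

(iii) *The matrix $B_0$ is diagonal. Conditions (5) and (6) hold, $\rho_k<\eta_2$, and $\|s_k\|_\infty=\delta_k$. The unit step is accepted whenever it satisfies the Wolfe conditions.*

*Moreover, $\|s_k\|\le(1+\varepsilon)\delta_k$, and $s_k$ achieves at least the fraction $1-\varepsilon\delta_k$ of the optimal decrease in (1). In Runs I and II it solves (1) exactly.*

*Proof.* Choose smooth coercive functions $\psi_1$ and $\psi_2$ of one variable with $|\psi_1''|,|\psi_2''|\le1$, such that $\psi_1(t)=-t^2/2$ and $\psi_2(t)=0$ on a sufficiently large interval. Then

$$F_0(x)=\tfrac14([x]_1+[x]_3)^2+\psi_1\big(([x]_1-[x]_3)/\sqrt2\big)+\psi_2([x]_2)$$

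is coercive, satisfies $\|\nabla^2F_0\|\le1$, and equals $[x]_1[x]_3$ on $\Omega$. Let $\psi$ be a smooth function of compact support that equals one on $\Omega$, and put

$$F(x)=F_0(x)+\psi(x)\,[x]_1(\ell-e_3)^Tx .$$

On $\Omega$ we have $F(x)=[x]_1\ell^Tx$.

Let $\bar\eta=(\eta_1+\eta_2)/2$. At the node $\xi=x_k$, prescribe the gradient $g_\xi=g_k$ and the value

$$f_\xi=-\bar\eta\sum_{m\ge k}g_m^Tp_m .$$

This value is negligible, since $-g_k^Tp_k=\Delta_iE_i\tilde a_j$. At a trial node $\xi=x_k+s_k$, prescribe the same value as at $x_k$, and put $g_\xi=\nabla F(\xi)$. By Lemma 7, $f_\xi-F(\xi)$ and $g_\xi-\nabla F(\xi)$ are negligible at every node.

Let $\varphi$ be smooth, equal to one near the origin, and supported in the ball of radius $\frac12$. With $i(\xi)$ denoting the sweep of $\xi$, define

$$f(x)=F(x)+\sum_\xi\varphi\big(i(\xi)^4(x-\xi)\big)\Big(f_\xi-F(\xi)+(g_\xi-\nabla F(\xi))^T(x-\xi)\Big).$$

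For each fixed $m$, the $C^m$ norms of the terms are negligible. The series therefore converges in every $C^m$, and $f-F_0\to0$ in $C^M(\mathbb R^3)$ as $i_0\to\infty$. This proves (i) and (ii). By Lemma 8, no node lies in the support of the term belonging to another node, so $f$ has the prescribed values and gradients.

The prescribed values give (2), and Lemma 5(a) gives (3). If $\alpha_k=1$, then $\rho_k=\bar\eta<\eta_2$ and (6) is trivial. If $\alpha_k=\frac12$, then $\rho_k=0$, the unit step violates (2), and $\phi_k(\frac12)<0<\phi_k(1)$.

In both cases the algorithm sets $\delta_{k+1}=\|p_k\|_\infty$. By Lemma 7 this equals $\Delta_i$ in sweep $i$. Consequently $\|s_k\|_\infty=|[s_k]_1|=\delta_k$ and $\|s_k\|\le(1+\varepsilon)\delta_k$ for all $k$.

Thus $s_k$ is feasible for (1), and the feasible set of (1) lies in the slab $|[s]_1|\le\delta_k$. Under (16) this is the slab of Lemma 5(b). Since $\Delta_i\le\delta_k$, that lemma gives the assertions about the subproblem, and hence (5). □

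## 8. Nonconvergence Results

In the following theorems, the parameters of Algorithm 2.1, the tolerance $\varepsilon\in(0,\frac12]$ and the integer $M\ge2$ are arbitrary. An *example* consists of a function $f$, initial data $x_0$ and $B_0$, and a run of Algorithm 2.1 with properties (i)–(iii) of Lemma 9. Because $\rho_k<\eta_2$, it is a run of both algorithms in [4]. It satisfies every hypothesis of Theorems 1 and 2 of [4] except boundedness of $\{B_k\}$.

**Theorem 1.** *For every $0<\gamma<1/\sqrt{1-\omega}$, there is an example with exact subproblem solutions in which*

$$\alpha_k=\delta_k=1,\qquad \|s_k\|\le1+\varepsilon,\qquad \|g_k\|\ge\gamma\qquad\text{for all }k.$$

*Hence the constant $1/\sqrt{1-\omega}$ in (8) cannot be reduced for any $\omega$.*

*Proof.* Apply Lemma 9 to Run I. By (17), $\|g_k\|\ge[x_k]_1\ge\gamma$, while $L\sqrt{\alpha_k}\|s_k\|\le(1+\varepsilon)^2$. Let $\varepsilon\to0$ and $\gamma\to1/\sqrt{1-\omega}$. □

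If $\omega>2\sqrt2-2\approx0.83$, this constant exceeds the bound $1+\sqrt2$ of Lemma 2. For $\omega=0.9$ the two numbers are about $3.16$ and $2.41$. With unit step lengths, an active trust region therefore allows the method to stall at gradients that are impossible for unconstrained BFGS steps of the same size.

**Theorem 2.** *There is an example with exact subproblem solutions in which $\delta_k\to0$ and $x_{k+1}-x_k\to0$, but the accumulation points of $\{x_k\}$ form a nondegenerate segment. One endpoint of the segment is stationary, and none of its other points is.*

*Proof.* Apply Lemma 9 to Run II. The mesh tends to zero, and every sweep visits all mesh points of $0\le[x]_1\le R_0$. By Lemma 8, the accumulation points form a segment over this interval. By Lemma 7 and continuity, the gradient on the segment is $[x]_1\ell$, which vanishes only where $[x]_1=0$. □

**Theorem 3.** *There is an example in which $\delta_k\to0$ and*

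$$\mathcal Q_k(s_k)\le(1-\varepsilon\delta_k)\min_{\|s\|_\infty\le\delta_k}\mathcal Q_k(s)\qquad\text{for all }k,$$

*but $\{x_k\}$ converges to a point $x_*$ with $\|\nabla f(x_*)\|\ge1$.*

*Proof.* Apply Lemma 9 to Run III. Here $1\le[x_k]_1\le1+R_0\Delta_i$, so $[x_k]_1\to1$. By Lemma 8 the iterates converge, and by (17) the third component of the limiting gradient is one. □

By Lemma 1, the behavior in Theorem 3 is impossible with exact solutions. The proof of that lemma needs the residual $g_k+B_ks_k$ to be small. When $B_k$ has a very large eigenvalue, a step can have an almost optimal model value and still leave a large residual.

## 9. Conclusion

The bound on the matrices in Gertz's theorems cannot be derived from the BFGS update and the Wolfe conditions, even for smooth functions of three variables that are nearly quadratic around the iterates. Without that bound, exact subproblem solutions give the estimate (8). We have shown that its constant is optimal, that its lower limit cannot be replaced by an upper limit, and that it fails for steps whose model decrease is only asymptotically optimal.

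These are worst-case results in exact arithmetic for the infinity-norm trust region. The initial matrix is badly scaled. A diagonal change of variables makes it the identity, at the price of a constant diagonal scaling of the trust region, which [4] permits. This preserves the three kinds of failure but not the quantitative bounds. The steps in Theorem 3 are constructed for the purpose, and we do not claim that a particular subproblem code would produce them. We also leave open how quickly the radii may tend to zero in Theorems 2 and 3.
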